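# Learning Rates Are Not Enough: An Exponential Lower Bound for First-Order Multiplicative Updates with Bounded Learnt Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Vadori, Savani, Spooner and Ganesh (2022) proposed to reach Nash equilibria by letting a policy, informed of the nature of the game, choose the coefficients of an update rule at every step. We prove a limit on this approach that holds even if the policy knows the game and its equilibria. For large $n$ and every start whose probabilities are within a factor 8 of uniform, we construct an $n\times n$ game with payoffs in $[-1,1]$ on which multiplicative weights (MWU), optimistic MWU and optimistic mirror descent need $2^{\Omega(n^{1/8})}$ steps to reduce an inverse-polynomial Nash gap by one percent. This holds for all coefficient sequences of either sign and magnitude at most $\sqrt n/4$. On the same games, Consensus MWU with a constant Hessian coefficient and zero gradient coefficient converges in polynomial time. For plain MWU from the uniform start, we also show that reaching a small constant gap $\varepsilon$ can require learning rates of total absolute value $n^{\Omega(1/\varepsilon)}$.

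## 1. Introduction

Last-iterate convergence in games is sensitive to the coefficients of the update rule. Multiplicative Weights Update (MWU) and its optimistic variant OMWU (Daskalakis & Panageas, 2019) behave in opposite ways on zero-sum and cooperative games (Cheung & Piliouras, 2020). Vadori et al. (2022) therefore train a policy to select the coefficients from the trajectory and from a signature of the game. They apply it to OMWU, to Optimistic Mirror Descent (OMD; Mertikopoulos et al., 2019), to projected optimistic gradient (OGDA), and to Consensus MWU (CMWU), their simplex version of consensus optimization (Mescheder et al., 2017). CMWU, the only one of these with a Hessian term, does best on mixtures of zero-sum and cooperative cyclic games.

This leaves a question that experiments cannot settle: ***could a better policy, or a richer signature, make the Hessian unnecessary?*** There is evidence that it could. Shugart & Altschuler (2025) show that time-varying, asymmetric and sometimes negative step sizes make plain gradient descent-ascent converge on convex-concave problems, and that these steps approximately implement consensus optimization. Toonsi & Shamma (2023) show that any isolated fully mixed equilibrium is locally stabilized by gradient play with a filter tailored to the game.

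The usual lower bounds do not answer the question. PPAD-hardness (Chen et al., 2009) restricts what a policy can compute. Uncoupledness (Hart & Mas-Colell, 2003) and communication bounds (Göös & Rubinstein, 2018) restrict what it can know. None of them applies to a policy that has been handed an equilibrium.

Bounds for specific dynamics, on the other hand, prescribe the coefficients. The volume arguments of Cheung & Piliouras (2020) and Cheung & Tao (2021) use a small constant step, and the slow examples for OMWU of Cai et al. (2024) use a constant step. The closest result is that of Anagnostides et al. (2026): MWU and related methods with learning rate $t^{-\alpha}$, $\alpha\in[0,1)$, can need $2^{\Omega(n\log n)}$ steps to reach an inverse-polynomial gap in potential games. Our exponent is smaller and our games are general-sum, but one game defeats all bounded schedules at once, including those designed for that game. We know of no earlier superpolynomial bound of this kind.

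**Contributions.** **(1)** We prove that no choice of coefficients of magnitude at most $\sqrt n/4$ makes MWU, OMWU or OMD converge in polynomial time in the worst case (theorem 2.5). The result extends to first-order multiplicative rules with fading memory and, for MWU, to exponentially large coefficients. **(2)** We show that Hessian-only CMWU solves the same instances in polynomial time (theorem 3.1). This is an exponential separation, and it already occurs among symmetric cyclic games. **(3)** For MWU from the uniform start, we prove an $n^{\Omega(1/\varepsilon)}$ bound on the total learning rate needed to reach a small constant gap $\varepsilon$, with payoff matrices of rank at most four (theorem 3.2).

## 2. An Exponential Lower Bound for Learnt Coefficients

**Setting and notations.** In an $n\times n$ game $(A,B)$, the players choose $x,y$ in the simplex $\Delta_n$ and receive $x^TAy$ and $x^TBy$. Their best response gaps are
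$$\delta_1(x,y):=\max_i[Ay]_i-x^TAy,\qquad \delta_2(x,y):=\max_j[B^Tx]_j-x^TBy .$$
The sum $\delta:=\delta_1+\delta_2$ vanishes exactly at Nash equilibria (NE). The game is *symmetric* if $B=A^T$, and *cyclic* if all row and column sums of $A$ and $B$ are zero. The symbols $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants, and $n$ is large.

**Definition 2.1. (first-order run)** A first-order run is a sequence $(x^t,y^t)$ such that, for some real coefficients $a_{t,q},b_{t,q}$,
$$x_i^{t+1}\propto x_i^t\exp\Big(\sum_{q=0}^t a_{t,q}[Ay^q]_i\Big),\qquad y_j^{t+1}\propto y_j^t\exp\Big(\sum_{q=0}^t b_{t,q}[B^Tx^q]_j\Big).$$
For $r\ge1$, the run is *$(r,M)$-bounded* if, for all $t$,
$$\sum_{q=0}^t\max(|a_{t,q}|,|b_{t,q}|)\,e^{(t-q)/r}\le M .$$
It is an *MWU run* if $a_{t,q}=b_{t,q}=0$ for $q<t$.

Here $r$ is the length of the memory and $M$ is the size of the steps. We make no assumption on how the coefficients are chosen, so any realization of a randomized, adaptive or fully informed policy is covered. OMWU and OMD with coefficients of magnitude at most $\sqrt n/4$ produce $(1,\sqrt n)$-bounded runs (appendix A).

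**Key insights.** The proof has three ingredients.

**(1)** In an unconstrained bilinear game, each eigenvalue of the interaction gives a two-dimensional linear system (see e.g. Anagnostides et al., 2022). If the eigenvalue is repeated, one trajectory carries two solutions of this system, and hence a determinant. Determinants and volumes are the tools of Cheung & Piliouras (2020) and Shugart & Altschuler (2025, section 2.2). Repeating the eigenvalue makes the determinant a function of the current state, so that adaptivity cannot circumvent it.

**(2)** A bounded step can shrink the determinant of one eigenvalue. However, the logarithm of the shrinking factor is harmonic in the eigenvalue and vanishes at zero. If the eigenvalues are suitably spaced around zero, these logarithms sum to an exponentially small number. This combines the mean-value idea of Herman (1983) with the exponential accuracy of the trapezoidal rule (Trefethen & Weideman, 2014).

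**(3)** Softmax is nonlinear, and a policy could exploit this to break the conservation law. Our main technical step is a finite game in which the nonlinearity only multiplies each player's step by a scalar, up to an exponentially small error, *arbitrarily far from equilibrium*. We also ensure that the policy cannot find another approximate equilibrium by moving far away.

**Embedded games.** We identify $\mathbb R^{4K}$ with $(\mathbb C^2)^K$ and write $u=(u_1,\dots,u_K)$. We use the real inner product, the Euclidean norm $|\cdot|$, and the norm $\|u\|:=\max_k|u_k|$. Given complex numbers $\mu_k$ with $|\mu_k|\le 1$, let $\Lambda u:=(\mu_1u_1,\dots,\mu_Ku_K)$.

**Definition 2.2. (embedded game)** Give each action $i\in[1,n]$ a *position* $E_i$ and an *output* $O_i$ in the Euclidean unit ball of $\mathbb R^{4K}$, and weights $w_i,w_i'\in[1/9,9]$. The embedded game is
$$A_{ij}:=\frac{\langle E_i,\Lambda O_j\rangle}{9w'_j},\qquad B_{ij}:=\frac{\langle E_j,\Lambda O_i\rangle}{9w_i}.$$
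Its payoffs lie in $[-1,1]$. For $u\in\mathbb R^{4K}$, set
$$Z(u):=\sum_i w_ie^{\langle E_i,u\rangle},\qquad x_i(u):=\frac{w_ie^{\langle E_i,u\rangle}}{Z(u)},\qquad m(u):=\frac{\sum_iO_ie^{\langle E_i,u\rangle}}{9Z(u)} .$$
Define $Z'(v)$, $y(v)$ and $m'(v)$ in the same way from $w'$. Note that $|m|,|m'|\le1$.

**Proposition 2.3. (reduced dynamics)** *A first-order run started at $(x(u^0),y(v^0))$ satisfies $(x^t,y^t)=(x(u^t),y(v^t))$, where*
$$u^{t+1}=u^t+\sum_{q\le t}a_{t,q}\Lambda m'(v^q),\qquad v^{t+1}=v^t+\sum_{q\le t}b_{t,q}\Lambda m(u^q).\tag{1}$$

*Proof.* Substitution gives $[Ay(v)]_i=\langle E_i,\Lambda m'(v)\rangle$ and $[B^Tx(u)]_j=\langle E_j,\Lambda m(u)\rangle$. Insert these in definition 2.1. ∎

**The hard game.** Let $K:=\lfloor cn^{1/8}\rfloor$ for a small absolute constant $c\in(0,1)$. Let $L:=10K^2$ and $\gamma:=1/(6K)$. For $k\in[1,K]$, put
$$\zeta_k:=e^{\mathrm i\pi(2k-1)/(2K)},\qquad \mu_k^2:=\frac{\zeta_k}{4-\zeta_k},\tag{2}$$
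with either choice of square root.

In the unit sphere of each block $\mathbb C^2$, choose a $\gamma$-net of size $O(\gamma^{-3})$ that is symmetric about $0$ and contains the real coordinate vectors. Let $V\subset\mathbb R^{4K}$ be the union of these $K$ nets, so $|V|=O(K^4)$. The function $\sigma(u):=\max_{p\in V}\langle p,u\rangle$ satisfies
$$(1-\gamma^2/2)\|u\|\le\sigma(u)\le\|u\|.\tag{3}$$

For integers $1\le|\ell|\le L$, consider the central difference coefficients
$$\phi_\ell:=\frac{(-1)^{\ell+1}(L!)^2}{\ell\,(L-\ell)!\,(L+\ell)!}.$$
They satisfy $|\phi_\ell|\le1$, $\phi_{-\ell}=-\phi_\ell$ and $\phi_1\ge1/2$. Differentiating the Lagrange interpolation formula on $\{-L,\dots,L\}$ gives $\sum_\ell\phi_\ell P(\ell)=P'(0)$ for every polynomial $P$ of degree at most $2L$.

There is one action $i=(p,s,\kappa,\ell)$ for each $p\in V$, each scale $s\in\{0,2^{-1},2^{-2},\dots,2^{-3K}\}$, each coordinate $\kappa\in[1,4K]$ and each $1\le|\ell|\le L$. Its position and output are
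$$E_i:=(1-s)p+\frac{s\ell}{3L}e_\kappa,\qquad O_i:=\phi_\ell\, e_\kappa .$$
This makes $O(K^8)$ actions, which is at most $n$ when $c$ is small. The remaining actions have $E_i=O_i=0$. All positions lie in the convex hull of $V$, and every $p\in V$ is a position. Hence $\max_i\langle E_i,u\rangle=\sigma(u)$.

**Proposition 2.4. (linearization of softmax)** *Suppose $\sum_iw_i=n$. There is a scalar function $g$ with $0<g\le K^{-5}$ such that:*

1. *$|m(u)-g(u)u|\le2^{-L}$ for every $u\in\mathbb R^{4K}$;*
2. *$g(u)\|u\|\gtrsim 1/(K^3n)$ whenever $1/K\le\|u\|\le8^K$;*
3. *$g(u)=(1+O(1/K))g_0$ whenever $\|u\|\le1/K$, where $g_0\in[n^{-2},K^{-5}]$ does not depend on $w$.*

The same statement for $w'$ gives a function $g'$ (primes on $w,Z,m,g$ always denote player 2). The factors $g$ and $g'$ can be absorbed into the coefficients, which were arbitrary anyway. Thus (1) is almost exactly a linear system, to which insights (1) and (2) apply.

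**Theorem 2.5. (exponential lower bound)** *Let $n$ be large and $T:=2^{\lfloor cn^{1/8}\rfloor}$. For every start $(x^0,y^0)$ with all coordinates in $[1/(8n),8/n]$, there is an $n\times n$ game with payoffs in $[-1,1]$ such that $\delta(x^0,y^0)\ge n^{-5}$ and*
$$\delta(x^t,y^t)\ge0.99\,\delta(x^0,y^0)\qquad\text{for all }t\le T$$
*along*

*(i) every $(r,M)$-bounded run with $rM\le\sqrt n$, and*

*(ii) every MWU run with coefficients of magnitude at most $T$.*

*For one particular such start, the game can be taken symmetric and cyclic.*

The permitted starts include the uniform one and every start that the sampler of Vadori et al. (2022) can produce. The game depends on the start. Their score is the time average of $100\,\delta(x^t,y^t)/\delta(x^0,y^0)$, so on this game no bounded policy for OMWU or OMD scores below 99 within $T/2$ iterations.

The threshold $\sqrt n$ can be replaced by any polynomial in $n$. Indeed, dividing the payoffs by $\theta\ge1$ allows coefficients $\theta$ times larger and leaves ratios of gaps unchanged. The initial gap is then at least $n^{-5}/\theta$.

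## 3. Hessian Steps and Constant Accuracy

### 3.1. CMWU solves the hard games

Write $D_z:=\operatorname{diag}(z)$. The general-sum CMWU update of Vadori et al. (2022) is
$$x_i^{t+1}\propto x_i^t\exp\big(h_1[Ay^t]_i-\eta_1[BD_{y^t}B^Tx^t]_i\big),$$
$$y_j^{t+1}\propto y_j^t\exp\big(h_2[B^Tx^t]_j-\eta_2[A^TD_{x^t}Ay^t]_j\big),$$
and their policy outputs $(h_1,h_2,\eta_1,\eta_2)\in\mathbb R^4$. First-order steps move the logits along the positions $E_i$. Hessian steps move them along the outputs $O_i$, so they are not subject to the conservation law.

**Theorem 3.1. (exponential separation)** *On the games constructed for theorem 2.5, from the corresponding starts, CMWU with the constant coefficients $(h_1,h_2,\eta_1,\eta_2)=(0,0,1,1)$ converges to a NE, and*
$$\delta(x^t,y^t)\le\exp\big(-t/(2n^4)\big)\qquad\text{for all }t.$$

CMWU thus halves the gap in $O(n^4\log n)$ steps with no tuning. The symmetric cyclic instance has only zero-sum cyclic and cooperative cyclic components. This is the class on which Vadori et al. observed the advantage of CMWU, although our statement concerns worst-case games rather than their random ones.

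### 3.2. A lower bound at constant accuracy

The gaps in theorem 2.5 are small because only a small fraction of the actions have the scale $s\approx1/\|u\|$ that matters at a given state. For MWU, a single block with $\mu^2=\mathrm i$ suffices. We can then afford to give the relevant scale a constant share of the probability, by using more actions at the coarse scales than at the fine ones.

**Theorem 3.2. (constant accuracy)** *There is an absolute constant $c'>0$ with the following property. For every $\varepsilon\in(0,c']$ and infinitely many $n$, there is an $n\times n$ game with payoffs in $[-1,1]$ and $\operatorname{rank}A,\operatorname{rank}B\le4$, on which every MWU run from the uniform start satisfies, for all $t$,*
$$\sum_{q<t}\big(|a_{q,q}|+|b_{q,q}|\big)\le n^{c'/\varepsilon}\quad\Longrightarrow\quad\delta(x^t,y^t)\ge\varepsilon .$$

In particular, with polynomially bounded learning rates, no polynomial in $n$ of fixed degree bounds the number of MWU steps for all constant accuracies. A bound of this size cannot come from query or communication complexity, since the game has only $2n^2$ entries.

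## 4. Conclusion and Future Research

For MWU, OMWU and OMD with bounded coefficients, the worst-case obstacle to learning equilibria is the update rule itself, and no signature or training method removes it. On our exponential examples, the Hessian term of CMWU does remove it. Three questions remain open. **(1)** Our lower bounds do not cover OGDA or CMWU. Can a fully informed policy with bounded coefficients always bring either of them to gap $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$? **(2)** Does theorem 3.2 extend to OMWU and OMD? **(3)** Does a lower bound survive when the start is drawn at random after the game is fixed?

## References

Anagnostides, I., Panageas, I., Farina, G., and Sandholm, T. On last-iterate convergence beyond zero-sum games. arXiv:2203.12056, 2022.

Anagnostides, I., Panageas, I., Patris, N., and Sandholm, T. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

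Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., and Zheng, W. Fast last-iterate convergence of learning in games requires forgetful algorithms. *NeurIPS*, 2024.

Chen, X., Deng, X., and Teng, S.-H. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3), 2009.

Cheung, Y. K. and Piliouras, G. Chaos, extremism and optimism: Volume analysis of learning in games. *NeurIPS*, 2020.

Cheung, Y. K. and Tao, Y. Chaos of learning beyond zero-sum and coordination via game decompositions. *ICLR*, 2021. arXiv:2008.00540.

Daskalakis, C. and Panageas, I. Last-iterate convergence: Zero-sum games and constrained min-max optimization. *ITCS*, 2019.

Göös, M. and Rubinstein, A. Near-optimal communication lower bounds for approximate Nash equilibria. arXiv:1805.06387, 2018.

Hart, S. and Mas-Colell, A. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, 93(5), 2003.

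Herman, M. R. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Commentarii Mathematici Helvetici*, 58, 1983.

Mertikopoulos, P., Lecouat, B., Zenati, H., Foo, C.-S., Chandrasekhar, V., and Piliouras, G. Optimistic mirror descent in saddle-point problems: Going the extra (gradient) mile. *ICLR*, 2019.

Mescheder, L., Nowozin, S., and Geiger, A. The numerics of GANs. *NeurIPS*, 2017.

Shugart, H. and Altschuler, J. M. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

Toonsi, S. A. and Shamma, J. S. Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do. arXiv:2304.04282, 2023.

Trefethen, L. N. and Weideman, J. A. C. The exponentially convergent trapezoidal rule. *SIAM Review*, 56(3), 2014.

Vadori, N., Savani, R., Spooner, T., and Ganesh, S. Consensus multiplicative weights update: Learning to learn using projector-based game signatures. *ICML*, 2022. arXiv:2106.02615.

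## A. Background

We give the updates of player 1. Player 2 has analogous updates with separate coefficients.

**OMWU.** With learnt coefficients, $x_i^{t+1}\propto x_i^t\exp(\alpha_t[Ay^t]_i+\tilde\alpha_t[Ay^{t-1}]_i)$, where the second term is absent at $t=0$. This is a first-order run.

**OMD.** With learnt coefficients, $\hat x_i^t\propto x_i^t\exp(\alpha_t[Ay^t]_i)$ and $x_i^{t+1}\propto x_i^t\exp(\tilde\alpha_t[A\hat y^t]_i)$. Consequently
$$x_i^{t+1}\propto\hat x_i^t\exp\big(\tilde\alpha_t[A\hat y^t]_i-\alpha_t[Ay^t]_i\big).$$
The interleaved sequence $(x^0,y^0),(\hat x^0,\hat y^0),(x^1,y^1),\dots$ is therefore a first-order run.

In both cases each step uses only the last two gradients. If all coefficients have magnitude at most $\sqrt n/4$, the run is $(1,\sqrt n)$-bounded, because $1+e<4$.

## B. Proofs

In the hard game, $K^8\le n=O(K^8)$. For $2\times2$ matrices, $\|\cdot\|$ denotes the operator norm.

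**Lemma B.1. (spectrum)** *The numbers in (2) satisfy $1/3\le|\mu_k|\le1$. With $\omega_k:=\mu_k/|\mu_k|$, they also satisfy*
$$|1-\omega_k^2|\ge\frac1K,\qquad \frac{|\mu_l|}{|\mu_k|}\le1-\frac1{4K^2}\quad(k<l).\tag{4}$$

*Proof.* Let $\vartheta_k:=\pi(2k-1)/(2K)$. Then $|\mu_k|^{-4}=17-8\cos\vartheta_k\in[9,25]$. Consecutive values increase by
$$16\sin(\pi k/K)\sin(\pi/(2K))\ge32/K^2 .$$
Hence $(|\mu_l|/|\mu_k|)^4\le1-1/K^2$ for $k<l$, which gives the second inequality.

The number $\mu_k^2$ lies in the upper half-plane, and $\arg(4-\zeta_k)\in(-\pi/2,0)$. So $\arg\mu_k^2\in(\vartheta_k,\pi)$, and $|1-\omega_k^2|\ge2\sin(\pi/(4K))\ge1/K$. ∎

**Lemma B.2. (no equilibrium at infinity)** *Let $K\ge1$, let nonzero $\mu_1,\dots,\mu_K$ satisfy (4), and define $\gamma,V,\sigma$ as in section 2. Let $u,v\ne0$, and let $p,\tilde p\in V$ attain $\sigma(u),\sigma(v)$ respectively. Then*
$$\sigma(\Lambda v)-\langle p,\Lambda v\rangle\ge\tfrac{\gamma^2}2\|\Lambda v\|\qquad\text{or}\qquad\sigma(\Lambda u)-\langle\tilde p,\Lambda u\rangle\ge\tfrac{\gamma^2}2\|\Lambda u\| .$$

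*Proof.* Suppose both inequalities fail. By (3),
$$\langle p,z\rangle\ge(1-\gamma^2)\|z\|\ \text{ for }z\in\{u,\Lambda v\},\qquad\langle\tilde p,z\rangle\ge(1-\gamma^2)\|z\|\ \text{ for }z\in\{v,\Lambda u\}.$$
Let $p$ lie in block $k$ and $\tilde p$ in block $l$. Then
$$|\mu_k|\,\|v\|\ge\langle p,\Lambda v\rangle\ge(1-\gamma^2)|\mu_l|\,|v_l|\ge(1-\gamma^2)^2|\mu_l|\,\|v\| .$$
The same holds with $(k,v)$ and $(l,u)$ exchanged. Since $2\gamma^2<1/(4K^2)$, (4) forces $k=l$.

Let $\hat u:=u_k/|u_k|$ and $\hat v:=v_k/|v_k|$. Both $\hat u$ and $\omega_k\hat v$ are within $\sqrt2\gamma$ of $p$. Both $\hat v$ and $\omega_k\hat u$ are within $\sqrt2\gamma$ of $\tilde p$. Therefore
$$|1-\omega_k^2|\le|\hat u-\omega_k\hat v|+|\hat v-\omega_k\hat u|\le4\sqrt2\gamma<1/K,$$
which contradicts (4). ∎

### Proof of proposition 2.4

Define
$$g(u):=\frac1{27LZ(u)}\sum_{p,s}s\,e^{(1-s)\langle p,u\rangle}.$$
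The actions with $s=0$ and the normalization of $w$ give $e^{\sigma(u)}/9\le Z(u)\le ne^{\sigma(u)}$.

**Step 1.** Fix $(p,s,\kappa)$. Put $z:=s\langle e_\kappa,u\rangle/(3L)$ and $b:=s\sigma(u)/3$, so that $|\ell z|\le b$ for all $\ell$. The Taylor polynomial of degree $2L$ approximates $e^{\ell z}$ with error at most
$$e^b\,\frac{b^{2L+1}}{(2L+1)!}\le2^{-2L-1}e^{3b}.$$
The difference formula is exact on this polynomial, so
$$\Big|\sum_\ell\phi_\ell e^{\ell z}-z\Big|\le L4^{-L}e^{s\sigma(u)}.$$
Multiply by $e^{(1-s)\langle p,u\rangle}e_\kappa/(9Z(u))$ and sum over the at most $n/(2L)$ triples $(p,s,\kappa)$. The two terms on the left sum to $m(u)$ and $g(u)u$. Each error is at most $L4^{-L}$. Hence $|m(u)-g(u)u|\le n4^{-L}\le2^{-L}$.

**Step 2.** Pair $\ell$ with $-\ell$ and use $e^{\ell z}+e^{-\ell z}\ge2$. This gives
$$Z(u)\ge\frac{8KL}9\sum_{p,s}e^{(1-s)\langle p,u\rangle},$$
and so $g\le1/(48KL^2)\le K^{-5}$.

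**Step 3.** If $1/K\le\|u\|\le8^K$, some available scale satisfies $1/(4K)\le s\sigma(u)\le1$. Keep only this scale and a maximizing $p$ in the definition of $g$. Then
$$g(u)\|u\|\ge\frac{s\sigma(u)e^{-s\sigma(u)}}{27Ln}\gtrsim\frac1{K^3n}.$$
If $\|u\|\le1/K$, all exponentials in $g$ and $Z$ are $1+O(1/K)$. Finally, $g_0:=g(0)=|V|\sum_ss/(27Ln)$ does not depend on $w$ and is at least $n^{-2}$. ∎

### Proof of theorem 2.5

**Step 1: choice of the weights.** Let $\varrho:=n^{-3}$ and
$$u_k^0:=\frac{\varrho}{|\mu_k|}(1,0),\qquad v_k^0:=\frac{\varrho}{|\mu_k|}(0,1).$$
Choose $w_i\propto x_i^0e^{-\langle E_i,u^0\rangle}$ with $\sum_iw_i=n$. Then $x(u^0)=x^0$, and $w_i=nx_i^0(1+O(n^{-3}))\in[1/9,9]$.

The labels $(p,s,\kappa,\ell)$ and $(-p,s,\kappa,-\ell)$ have opposite positions. We are free to assign labels to the actions of player 1. Sort these actions by $x_i^0$ and give each such pair of labels to two consecutive actions. The weight differences within pairs then sum to at most 9, so
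$$\Big|\sum_i\frac{w_i}{n}\langle E_i,z\rangle\Big|\le\frac9n\|z\|\qquad\text{for all }z.\tag{5}$$
Do the same for player 2, using $y^0$, $v^0$ and $w'$.

For the last claim of the theorem, take instead $w=w'\equiv1$ and define the start to be $(x(u^0),y(v^0))$. Then $B=A^T$. Since $\sum_iE_i=\sum_iO_i=0$, the game is cyclic and (5) holds. The rest of the proof covers both choices.

**Step 2: the matrix recursion.** Fix a run of type (i) or (ii). In both cases $\sum_q|a_{t,q}|$ and $\sum_q|b_{t,q}|$ are at most $2^K$. By (1), $\|u^t\|,\|v^t\|\le1+4^K\le8^K$ for $t\le T=2^K$.

Let $U_k^t$ be the complex $2\times2$ matrix with rows $u_k^t$ and $v_k^t$. Define the real numbers
$$\alpha_{t,q}:=a_{t,q}\,g'(v^q),\qquad\beta_{t,q}:=b_{t,q}\,g(u^q).$$
They are determined by the run and do not depend on $k$. For a free complex variable $\mu$, set
$$C_{t,q}(\mu):=\mu\begin{pmatrix}0&\alpha_{t,q}\\ \beta_{t,q}&0\end{pmatrix}.$$
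Proposition 2.4 turns (1) into
$$U_k^{t+1}=U_k^t+\sum_{q\le t}C_{t,q}(\mu_k)U_k^q+R_k^t,\qquad\|R_k^t\|\le2^{K+1-L}.\tag{6}$$

**Step 3: removing the memory.** We construct matrices $F_t(\mu)$ such that
$$U_k^{t+1}=F_t(\mu_k)U_k^t+\tilde R_k^t,\qquad\|\tilde R_k^t\|\le2^{K+2-L}.\tag{7}$$
In case (ii), take $F_t:=I+C_{t,t}$ and $\tilde R_k^t:=R_k^t$.

In case (i), let $\theta_{t,q}:=K^{-5}\max(|a_{t,q}|,|b_{t,q}|)$. This bounds $\|C_{t,q}(\mu)\|$ for $|\mu|\le1$. Since $rM\le\sqrt n=O(K^4)$,
$$\sum_q\theta_{t,q}e^{(t-q)/r}\le\frac1{8r}.\tag{8}$$
Define recursively
$$F_t:=I+\sum_{q\le t}C_{t,q}P_{q,t},\qquad P_{q,t}:=F_q^{-1}\cdots F_{t-1}^{-1},\qquad P_{t,t}:=I.$$
We claim that $F_t$ is holomorphic near the closed unit disc and satisfies $\|F_t-I\|\le1/(8r)$ on it. If this holds at all earlier times, then $\|P_{q,t}\|\le e^{(t-q)/(4r)}$, and (8) gives the claim at time $t$.

Now define $\tilde R_k^t$ by the equality in (7), evaluate at $\mu_k$, and drop the index $k$. Running (7) backwards gives
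$$U^q=P_{q,t}U^t-\sum_{l=q}^{t-1}P_{q,l+1}\tilde R^l .$$
Substituting in (6),
$$\tilde R^t=R^t-\sum_{q<t}C_{t,q}\sum_{l=q}^{t-1}P_{q,l+1}\tilde R^l .$$
By $t-q\le2re^{(t-q)/(2r)}$ and (8), we get $\|\tilde R^t\|\le\|R^t\|+\frac14\max_{l<t}\|\tilde R^l\|$. The bound in (7) follows by induction.

**Step 4: the determinants cannot shrink together.** We show that
$$\Pi_t:=\prod_{k=1}^K|\det F_t(\mu_k)|\ge1-2K4^{-K}.\tag{9}$$
The numbers $\zeta_k$ and their conjugates are exactly the roots of $\zeta^{2K}=-1$.

In case (ii), $\det F_t(\mu)=1-\xi\mu^2$, where $\xi:=\alpha_{t,t}\beta_{t,t}$ is real. Hence
$$\Pi_t^2=\prod_{\zeta^{2K}=-1}\frac{4-(1+\xi)\zeta}{4-\zeta}=\frac{4^{2K}+(1+\xi)^{2K}}{4^{2K}+1}\ge1-16^{-K}.$$

In case (i), let $J:=\operatorname{diag}(1,-1)$. By induction,
$$F_t(0)=I,\qquad F_t(-\mu)=JF_t(\mu)J,\qquad F_t(\bar\mu)=\overline{F_t(\mu)} .$$
Thus $\det F_t(\mu)=f(\mu^2)$, where $f$ is holomorphic near the closed unit disc, has real Taylor coefficients, and has $f(0)=1$. On the disc, $|f-1|\le(9/8)^2-1<1/2$.

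For $|\zeta|\le2$ we have $|\zeta/(4-\zeta)|\le1$. So $\psi(\zeta):=\log f(\zeta/(4-\zeta))$ is holomorphic there, with $|\psi|\le1$ and $\psi(0)=0$. Its Taylor coefficients are real, and Cauchy's estimate gives $|\psi_j|\le2^{-j}$. Summing over the roots cancels every power that is not a multiple of $2K$:
$$2\log\Pi_t=\sum_{\zeta^{2K}=-1}\psi(\zeta)=2K\sum_{j\ge1}(-1)^j\psi_{2Kj}\ge-4K4^{-K}.$$
This proves (9).

**Step 5: near-conservation.** Let $\Omega_t:=\prod_k\det U_k^t$. As a polynomial in the entries of the matrices, this has $2^K$ monomials of degree $2K$ with coefficients $\pm1$. All entries of $U_k^{t+1}$ and of $U_k^{t+1}-\tilde R_k^t$ have modulus at most $2^{3K+1}$. Subtracting the errors $\tilde R_k^t$ therefore changes $\Omega_{t+1}$ by at most
$$2^K\cdot2K\cdot2^{2K(3K+1)}\cdot2^{K+2-L}\le2^{-3K^2}.$$
By (7) and (9),
$$|\Omega_{t+1}|\ge(1-2K4^{-K})|\Omega_t|-2^{-3K^2}.$$
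Also $|\Omega_0|=\prod_k\varrho^2/|\mu_k|^2\ge n^{-6K}=2^{-O(K\log K)}$. Hence $|\Omega_t|\ge|\Omega_0|/2$ for all $t\le2^K$.

Since $|\det U_k^t|\le|u_k^t|\,|v_k^t|$, we obtain $(\|\Lambda u^t\|\,\|\Lambda v^t\|)^K\ge\varrho^{2K}/2$. By the inequality of arithmetic and geometric means,
$$\|\Lambda u^t\|+\|\Lambda v^t\|\ge2^{-1/(2K)}\cdot2\varrho .\tag{10}$$

**Step 6: from the determinant to the gap.** At the profile $(x(u),y(v))$, proposition 2.4 gives
$$\delta_1=g'(v)\sum_ix_i(u)\big[\sigma(\Lambda v)-\langle E_i,\Lambda v\rangle\big]+O(2^{-L}),\tag{11}$$
and every bracket is nonnegative. If $\|u\|\le1/K$, then $x(u)$ is within $O(1/K)$ of $w/n$ in $\ell_1$. In that case (3), (5) and (11) give
$$\delta_1=(1+O(1/K))\,g'(v)\|\Lambda v\|+O(2^{-L}).\tag{12}$$
The symmetric statements hold for $\delta_2$. Let $(u,v)=(u^t,v^t)$ with $t\le T$, and distinguish three cases.

*Both norms are at most $1/K$.* By (12) and proposition 2.4(3),
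$$\delta=(1+O(1/K))\,g_0\big(\|\Lambda u\|+\|\Lambda v\|\big)+O(2^{-L}).$$
In particular $\delta(x^0,y^0)=(1+O(1/K))\,2g_0\varrho$, which lies between $n^{-5}$ and $3K^{-5}n^{-3}$. By (10), $\delta\ge(1-O(1/K))\,\delta(x^0,y^0)\ge0.99\,\delta(x^0,y^0)$.

*Exactly one norm exceeds $1/K$.* By (12) and proposition 2.4(2), $\delta\gtrsim K^{-3}n^{-1}$.

*Both norms exceed $1/K$.* By symmetry, assume that the first alternative of lemma B.2 holds. An action with position $p$ has probability at least $1/(9n)$ under $x(u)$. Keeping only its term in (11) and using proposition 2.4(2), we get $\delta\gtrsim K^{-5}n^{-2}$.

In the last two cases $\delta$ exceeds $\delta(x^0,y^0)$ for large $n$. This completes the proof. ∎

### Proof of theorem 3.1

We argue for player 1. The argument for player 2 is identical. Let $Q$ be the matrix with rows $Q_i:=O_i/(9w_i)$. Then $[B^Tx]_j=\langle E_j,\Lambda Q^Tx\rangle$, so the range of $B$ is contained in that of $Q$. For each coordinate $\kappa$, the actions with $\ell=\pm1$ provide rows of $Q$ that are a positive and a negative multiple of $e_\kappa$, each of norm at least $1/162$.

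**Step 1: the limit point.** Because of these rows, $\xi\mapsto\sum_ix_i^0e^{\langle Q_i,\xi\rangle}$ is coercive. Let $\bar\xi$ be a minimizer and set $\bar x_i\propto x_i^0e^{\langle Q_i,\bar\xi\rangle}$. Then $Q^T\bar x=0$, so $B^T\bar x=0$.

The strategy $x^*:=w/n$ also satisfies $Q^Tx^*=0$, because $\sum_iO_i=0$. Hence $x^*-\bar x$ is orthogonal to $\log\bar x-\log x^0$, which gives
$$\mathrm{KL}(x^*\|x^0)=\mathrm{KL}(x^*\|\bar x)+\mathrm{KL}(\bar x\|x^0).$$
Put $W_t:=\mathrm{KL}(\bar x\|x^t)$. Since $x^0=x(u^0)$ and $x^*=x(0)$, we have $W_0\le2\|u^0\|\le6n^{-3}$.

**Step 2: descent.** Let $z:=BD_{y^t}B^Tx^t$ and $f_t:=\sum_jy_j^t[B^Tx^t]_j^2$. Then $\langle\bar x,z\rangle=0$ and $\langle x^t,z\rangle=f_t$. By Cauchy–Schwarz, $|z_i|\le\sqrt{f_t}$. Hoeffding's lemma gives
$$W_{t+1}-W_t=\log\sum_ix_i^te^{-z_i}\le-f_t+f_t/2=-f_t/2 .$$
By Pinsker's inequality, $\|x^t-\bar x\|_1\le\sqrt{2W_t}=O(n^{-3/2})$ for all $t\ge0$. Since $x_i^0\ge1/(8n)$, all coordinates of $x^t$ and $\bar x$ are at least $1/(9n)$. The same holds for $y^t$ and for the corresponding point $\bar y$.

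**Step 3: the rate.** We can write $\log x^t-\log\bar x=Q\xi+\text{const}\cdot\mathbf 1$ for some $\xi$. Comparing the two rows attached to each coordinate $\kappa$ yields
$$\|\xi\|_\infty\lesssim\|\log x^t-\log\bar x\|_\infty\lesssim n\sqrt{W_t}.$$
Therefore
$$W_t\le\mathrm{KL}(\bar x\|x^t)+\mathrm{KL}(x^t\|\bar x)=\langle Q^Tx^t,\xi\rangle\lesssim Kn\sqrt{W_t}\,\|Q^Tx^t\| .$$
On the other hand, $f_t\ge\sigma(\Lambda Q^Tx^t)^2/(9n)\gtrsim\|Q^Tx^t\|^2/n$. Combining the two gives $f_t\gtrsim W_t/(K^2n^3)$, so $f_t\ge2W_t/n^4$ for large $n$.

Thus $W_t\le6n^{-3}e^{-t/n^4}$, and likewise for player 2. Since $A\bar y=0$ and $B^T\bar x=0$, the profile $(\bar x,\bar y)$ is a NE, and
$$\delta(x^t,y^t)\le2\|x^t-\bar x\|_1+2\|y^t-\bar y\|_1\le e^{-t/(2n^4)}.\qquad∎$$

### Proof of theorem 3.2

We show that for every $C\ge1$ and arbitrarily large $n$, there is a game in which a total learning rate of at most $n^C$ leaves a gap of at least $c'/C$. The theorem follows with $C=c'/\varepsilon$. Implied constants do not depend on $C$ unless indicated.

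**Step 1: the game.** Use definition 2.2 with $K=1$ and $\mu_1=e^{\mathrm i\pi/4}$. Both payoff matrices then have rank at most 4. Take $V$ and $\sigma$ as in section 2 with $\gamma=1/6$, so that $|V|=O(1)$ and lemma B.2 applies.

Fix a smooth, even, nonzero function $\chi\ge0$ on $\mathbb R^4$, supported in the ball of radius $1/2$, with $|\nabla\chi|\le1$. Let $N$ be large in terms of $C$, and let $S:=\lceil5C\log_2N\rceil$. For $k\in[1,S]$, put
$$s_k:=2^{-k},\qquad N_k:=N2^{-k/(10C)}\ge\sqrt N/2 .$$
For each $p\in V$, we create a group $I_p$ of actions. It contains:

- one action with position $p$ and output $0$;
- for each $k\in[1,S]$ and each $\xi\in N_k^{-1}\mathbb Z^4$ with $|\xi|\le1/2$, one action with position $(1-s_k)p+s_k\xi$ and output $-\nabla\chi(\xi)$.

The number of actions satisfies $N^4\lesssim n\lesssim CN^4$, so $1+n^C\le2^S$ for large $N$. Again $\max_i\langle E_i,z\rangle=\sigma(z)$.

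Let $u^0:=(1,0)$ and $v^0:=(0,1)$, and let $w_i:=e^{-\langle E_i,u^0\rangle}$ and $w_i':=e^{-\langle E_i,v^0\rangle}$. Then $x(u^0)$ and $y(v^0)$ are uniform.

**Step 2: linearization.** Let $X(z):=\int\chi(\xi)e^{\langle\xi,z\rangle}d\xi$. Since $\chi$ is even, $X(z)\ge\int\chi>0$. Integration by parts shows that the function $\xi\mapsto-\nabla\chi(\xi)e^{\langle\xi,z\rangle}$ has integral $X(z)z$.

Fix an integer $\nu\ge5$. The derivatives of this function up to order $\nu$ are $O_\nu\big((1+|z|)^\nu e^{|z|/2}\big)=O_\nu(e^{\sigma(z)})$. Poisson summation therefore gives
$$\sum_{\xi\in N_k^{-1}\mathbb Z^4}-\nabla\chi(\xi)e^{\langle\xi,z\rangle}=N_k^4\Big(X(z)z+O_\nu\big(N_k^{-\nu}e^{\sigma(z)}\big)\Big).$$
Apply this with $z=s_ku$, multiply by $e^{(1-s_k)\langle p,u\rangle}/(9Z(u))$, and sum over $p$ and $k$. Since $Z(u)\ge e^{\sigma(u)-1}$, we obtain $m(u)=g(u)u+O_\nu(nN^{-\nu/2})$ for all $u$, where now
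$$g(u):=\frac1{9Z(u)}\sum_{p,k}N_k^4s_kX(s_ku)e^{(1-s_k)\langle p,u\rangle}.$$
Choose $\nu$ in terms of $C$, and then $N$ large, so that the error is at most $n^{-3C}$.

**Step 3: the size of the gradient.** Let $1/2\le|u|\le2^S$, and choose $k_*\in[1,S]$ with $1/4\le s_{k_*}|u|\le1$. Actions of scale $s_k$ satisfy $\langle E_i,u\rangle\le\sigma(u)-s_k|u|/3$. Splitting the scales into $k\ge k_*$ and $k=k_*-j$ with $j\ge1$, we get
$$Z(u)\lesssim e^{\sigma(u)}N_{k_*}^4\Big(C+\sum_{j\ge1}2^je^{-2^j/12}\Big)\lesssim Ce^{\sigma(u)}N_{k_*}^4 .$$
Keeping only the term of $g$ with $k=k_*$ and a maximizing $p$ gives
$$g(u)|u|\gtrsim1/C.\tag{13}$$
Steps 2 and 3 apply equally to $m'$ and $g'$.

**Step 4: the determinant.** As long as the total learning rate is at most $n^C$, (1) gives $|u^t|,|v^t|\le1+n^C\le2^S$. The matrix $U^t$ with rows $u^t,v^t$ satisfies
$$U^{t+1}=\begin{pmatrix}1&\alpha_t\mu_1\\ \beta_t\mu_1&1\end{pmatrix}U^t+R^t,\qquad\|R^t\|\le\big(|a_{t,t}|+|b_{t,t}|\big)n^{-3C},$$
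with $\alpha_t,\beta_t$ real. The multiplying matrix has determinant $1-\mathrm i\alpha_t\beta_t$, of modulus at least 1. Hence $|\det U^{t+1}|\ge|\det U^t|-O(n^C\|R^t\|)$. The losses sum to $O(n^{-C})$, and $\det U^0=1$. So $|u^t|\,|v^t|\ge|\det U^t|\ge1/2$.

**Step 5: the gap.** Write $(u,v)=(u^t,v^t)$. Formula (11) holds with error $O(n^{-3C})$. Since $s_k\le1/2$, every action $i\in I_p$ satisfies
$$\sigma(z)-\langle E_i,z\rangle\ge\tfrac12\big(\sigma(z)-\langle p,z\rangle\big)\qquad\text{for all }z.$$
Comparing the groups term by term shows that $x(u)$ gives $I_p$ mass at least $e^{-4}/|V|$ in two situations: when $p$ attains $\sigma(u)$, and, for every $p$, when $|u|\le1$.

If $|u|\le1$, then $|v|\ge1/2$. Choose $p$ with $\langle p,\Lambda v\rangle\le0$. Then (11) and (13) give $\delta_1\gtrsim1/C$ for large $N$. The case $|v|\le1$ is symmetric.

If both norms exceed 1, apply lemma B.2 and keep in (11) the group of the corresponding maximizer. By (13), the gap is again $\gtrsim1/C$. This proves the theorem. ∎
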